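# The Trade-Off Between Rounds and Evaluations in Affinely Parametrized Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\max_j g^j(A_jx)$, where the $p$ matrices $A_j$ are known and each $g^j$ is an unknown convex function of at most $d$ variables, with $d$ fixed. The functions may be evaluated at arbitrary points, in parallel rounds, and computation with the known data is not counted. Suppose that $d\ge3$, that the $g^j$ are smooth and strongly convex with condition number $\kappa$, and that each is evaluated $E$ times. We show that $1+\kappa E^{-4/(d-2)}$ rounds are sufficient for all matrices, and necessary in the worst case, up to factors polylogarithmic in $p$, $\kappa$ and the inverse accuracy $1/\varepsilon$. The lower bound uses $p$ and $1/\varepsilon$ polynomial in $\kappa$, and covers randomized methods with derivatives of all orders. In the same sense, methods which evaluate each function once per iteration have optimal iteration count $\kappa^{(d-2)/(d+2)}$. For Lipschitz functions on bounded domains, the corresponding number of rounds is $1+\varepsilon^{-1}E^{-2/(d-2)}$. The upper bounds rest on a variable metric technique which keeps a separate projective metric for each function.

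**Key Words.** Minimax, variable metric, conditioning, oracle complexity, ellipsoid method, lower bounds.

## 1. Introduction

A variable metric method changes coordinates during a computation in order to remove ill-conditioning. How much can be removed depends on what is known in advance. In optimal design, one often knows the linear maps from the design to the responses of a system, while the functions which grade these responses must be evaluated. This leads to the problem

$$\hat\psi\triangleq\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline p}g^j(A_jx), \tag{1}$$

where $\underline p\triangleq\{1,\dots,p\}$, $X\subset\mathbb R^n$ and $g^j:\mathbb R^{l_j}\to\mathbb R$. The dimensions $l_j$ stay small as $n$ and $p$ grow. For example, $g^j$ may grade a transfer matrix at one frequency.

Polak and Wiest (Ref. 1) treated (1) when the Hessians of the $g^j$ lie between $lI$ and $LI$. They replaced the Lagrangian Hessian in Han's method (Ref. 2) by $\sum_j\mu^jA_j^TA_j$, where $\mu$ estimates the optimal multipliers. Their bound on the asymptotic convergence ratio depends on $\kappa=L/l$ and, through the multipliers, on the matrices. Their premise was that the $g^j$ themselves are well conditioned. We ask what remains when this premise is dropped. Each $g^j$ alone is easy to minimize, because it has few variables. How much does its conditioning cost when many such functions are coupled by arbitrary matrices?

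Existing results do not answer this question. Minimizing the maximum of the quadratic upper models of the $g^j$ gives an $O(\kappa\ln(1/\varepsilon))$ iteration bound by the usual majorization argument (see Ref. 3 for methods of this kind). The accelerated minimax method (Ref. 4, Section 2.3) uses one metric for all functions, so its bound depends on the matrices.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye (Ref. 5). They minimize a sum of low-dimensional convex functions with $O(m\ln(m/\varepsilon))$ evaluations in total, where $m=\sum_jl_j$. Their evaluations are chosen one after another, and their theorem bounds only the total. The lower bounds for parallel and minimax optimization in Refs. 6–9 use unknown functions whose dimension grows with the bound.

We use the following assumptions. Norms are Euclidean unless indicated, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin.

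**Hypothesis 1.1:** *The set $X$ is either $\mathbb R^n$ or compact and convex. The $g^j$ are convex and nonnegative, $l_j\le d$, and a point $x_0\in X$ with $\psi(x_0)\le1$ is given. One of the following holds.*

*Case S: Each $g^j$ is $l$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa\triangleq L/l$.*

*Case N: Each $g^j$ is $1$-Lipschitz, and $\|A_j(x-x')\|\le1$ for all $x,x'\in X$. We set $l\triangleq0$ and $\kappa\triangleq1$.*

The conditions $g^j\ge0$ and $\psi(x_0)\le1$ fix the scale of the accuracy $\varepsilon\in(0,1)$. An *$\varepsilon$-solution* is an $x\in X$ with $\psi(x)\le\hat\psi+\varepsilon$.

An algorithm knows everything except the $g^j$, and computation with known data is free. An *evaluation* returns the value and a subgradient of one $g^j$ at any chosen point. A *round* is a set of evaluations chosen before any of their results is seen. A *sweep* is a round in which each function is evaluated at most once. For $d\ge3$ and $E\ge1$, let

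$$V(E)\triangleq\kappa E^{-4/(d-2)}\ \text{ in Case S},\qquad V(E)\triangleq\varepsilon^{-1}E^{-2/(d-2)}\ \text{ in Case N}. \tag{2}$$

In this paper, we show that, with $E$ evaluations per function, the worst-case number of rounds is $1+V(E)$. Here $d$ is fixed, and powers of $\Lambda\triangleq\ln(3p\kappa/\varepsilon)$ are ignored in both counts. The upper bound holds for all $n$, $p$ and $A_j$. The lower bound uses $p$ and $1/\varepsilon$ polynomial in $\kappa$ in Case S, and $p$ polynomial in $1/\varepsilon$ in Case N. Three consequences, in the same sense, are listed below.

| Quantity | Case S | Case N |
|---|---|---|
| Sweeps | $\kappa^{(d-2)/(d+2)}$ | $\varepsilon^{-(d-2)/d}$ |
| Rounds, with polylogarithmically many evaluations per function | $\kappa$ | $\varepsilon^{-1}$ |
| Evaluations per function, with polylogarithmically many rounds | $\kappa^{(d-2)/4}$ | $\varepsilon^{-(d-2)/2}$ |

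The variable metric technique is developed in Section 2. Section 3 constructs lower models of the functions, and Section 4 combines the two into an algorithm. Section 5 proves the matching lower bounds.

Constants in $O(\cdot)$ depend only on $d$. In Sections 2–4, we rescale the arguments of the $g^j$ in Case S so that $l=1$. Any point at which $g^j\le1$ then lies within $\sqrt2$ of the minimizer of $g^j$. Hence, in both cases, if $x,x'\in X$ and $\psi(x),\psi(x')\le1$, then

$$\|A_j(x-x')\|\le3,\qquad g^j\text{ has subgradients of norm at most }6\kappa\text{ on }A_jx+\mathbb B_4. \tag{3}$$

The image of $X$ under $(A_1,\dots,A_p)$ is closed, so (1) has a solution $\hat x$.

## 2. Development of the Variable Metric Technique

We begin with a feasibility problem. Let $Z\subset\prod_j\mathbb R^{l_j}$ be a known compact convex set, and let $K_j\subset\mathbb B_R$ be unknown closed convex sets. A *test* of $z\in\mathbb B_R$ either confirms that $z\in K_j$, or returns an $s$ with $\langle s,z'-z\rangle<0$ for all $z'\in K_j$.

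**Hypothesis 2.1:** *For a given $r\in(0,R]$, there is a $z^*\in Z$ such that $z_j^*+\mathbb B_r\subset K_j$ for all $j$.*

It is natural to keep one small metric for each $j$, as in partitioned quasi-Newton methods (Ref. 10). Separate ellipsoid methods do not work, because their centers need not form a point of $Z$. However, every interior point of an ellipsoid is its center in suitable projective coordinates. We therefore choose the point of $Z$ first, and move the centers toward it.

For $y=(y_0,\bar y)$ and $w=(w_0,\bar w)$ in $\mathbb R\times\mathbb R^m$, let

$$\langle y,w\rangle_*\triangleq y_0w_0-\langle\bar y,\bar w\rangle,\qquad \mathcal L\triangleq\{y\mid\|\bar y\|\le y_0\},\qquad [y]\triangleq\langle y,y\rangle_*^{1/2}.$$

The function $[\cdot]$ is concave on $\mathcal L$. Let $e_0\triangleq(1,0)$. For each interior point $a$ of $\mathcal L$, there is a Lorentz transformation $P_a$ with $P_aa=[a]e_0$. It has determinant one and preserves $\langle\cdot,\cdot\rangle_*$ and $\mathcal L$.

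We recall the shallow cut lemma of Yudin and Nemirovskii (see Ref. 11), with convenient constants.

**Lemma 2.1:** *For each unit vector $v\in\mathbb R^m$, there is an affine map of determinant at least $e^{1/(16m)}$ which takes $\{y\in\mathbb B_1\mid\langle v,y\rangle\le1/(4m)\}$ into $\mathbb B_1$.*

**Proof:** Let $\alpha=1/(4m)$ and $t=\langle v,y\rangle$. The set lies in the ellipsoid $\|y\|^2+\alpha(t+1)(t-\alpha)\le1$. Completing the square shows that the squared ratio of its volume to that of $\mathbb B_1$ is at most $(1+5\alpha^2/4)^m/(1+\alpha)\le e^{-\alpha/2}$. ■

Let $C_j$ be the cone generated by $\{1\}\times K_j$. Given $\zeta\ne0$, at most one test either confirms that $\zeta\in C_j$, or yields a linear functional which is nonnegative at $\zeta$ and negative on $C_j\setminus\{0\}$. No test is needed when $\|\bar\zeta\|>R\zeta_0$.

**Algorithm 2.1:**

*Data:* $Z$, $R$, $r$; $\rho_j\triangleq1/(4l_j^{3/2})$, $M_j\triangleq1+320\,l_j^3\ln(pR/r)$.

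*Step 0:* Set $S_j=\operatorname{diag}(1,I/R)$. All indices are unmarked.

*Step 1:* With $y^j\triangleq S_j(1,z_j)$, compute a solution $z$ of

$$\Phi\triangleq\max\Big\{\sum_j\big(y_0^j+[y^j]\big)\ \Big|\ z\in Z,\ y^j\in\mathcal L\text{ for all }j\Big\}. \tag{4}$$

Report failure if there is none, or if some $y^j$ is on the boundary of $\mathcal L$.

*Step 2:* Call $j$ *idle* if it is marked and $\|\bar y^j\|\le\rho_jy_0^j$, and *active* otherwise. Report failure if some $j$ has now been active more than $M_j$ times.

*Step 3:* For each active $j$, let $a=e_0+y^j/[y^j]$, and replace $S_j$ by $\tfrac12[a]P_aS_j$.

*Step 4:* For each active $j$, check whether the $2l_j$ points $S_j^{-1}(1,\pm e_i/(4l_j))$ lie in $C_j$, where the $e_i$ are the coordinate vectors of $\mathbb R^{l_j}$. If they all do, mark $j$.

Otherwise, unmark $j$ and write a separating functional, in the coordinates $y=S_j\zeta$, as $\langle v,\bar y\rangle-cy_0$. Report failure if $v=0$. If $v\neq 0$, let $\bar y\mapsto D\bar y+w$ be the map of Lemma 2.1 for $v/\|v\|$. Multiply $S_j$ on the left by the map $(y_0,\bar y)\mapsto(y_0,D\bar y+y_0w)$.

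*Step 5:* Go to Step 1. ■

**Theorem 2.1:** *(a) Each iteration of Algorithm 2.1 uses at most one round of tests. However many iterations are completed, $K_j$ is tested at most $2l_jM_j$ times, and $z_j\in K_j$ in all but at most $M_j$ of them.*

*(b) Under Hypothesis 2.1, the algorithm never reports failure.*

**Proof:** (a) If $j$ is marked, then $S_jC_j$ contains the cone generated by the points $(1,\pm e_i/(4l_j))$. This cone contains $\{y\mid\|\bar y\|\le\rho_jy_0\}$. Thus $z_j\in K_j$ whenever $j$ is idle, and Step 2 gives the bounds.

(b) We first note that $S_jC_j\subset\mathcal L$ throughout. This holds initially and is preserved by Step 3. In Step 4, the functional is nonnegative at a test point, so $c\le\|v\|/(4l_j)$. It is negative on the nonempty set $S_jC_j\setminus\{0\}$, so $v\ne0$. Lemma 2.1 now shows that the inclusion is preserved.

Since $C_j$ is a neighborhood of $(1,z_j^*)$, the point $y^{j*}\triangleq S_j(1,z_j^*)$ is interior to $\mathcal L$. Hence (4) has a solution $z$. Suppose that some $y^j$ is on the boundary. It is nonzero, so $\langle y^j,y^{j*}\rangle_*>0$, and

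$$[(1-\theta)y^j+\theta y^{j*}]^2\ge2\theta(1-\theta)\langle y^j,y^{j*}\rangle_*,\qquad 0\le\theta\le1.$$

Moving toward $z^*$ therefore gains a term of order $\sqrt\theta$, while, by concavity, the other terms lose at most a multiple of $\theta$. This contradicts optimality, so Step 1 does not fail.

Next we show that $\Phi$ never increases. At the solution of (4), define

$$\tau_j(\zeta)\triangleq\big\langle S_j\zeta,\ e_0+y^j/[y^j]\big\rangle_*.$$

This is the tangent linear functional of the concave function $(S_j\zeta)_0+[S_j\zeta]$, and so majorizes it. The cone constraints are inactive, so first-order optimality gives

$$\sum_j\tau_j(1,z_j')\le\Phi\qquad\text{for all }z'\in Z. \tag{5}$$

For active $j$, the matrix produced by Step 3 satisfies $2(S_j\zeta)_0=\tau_j(\zeta)$, and Step 4 does not change this coordinate. Since $y_0+[y]\le2y_0$, the new $j$-th term of (4) is again majorized by $\tau_j$ on its domain. For idle $j$, the term is unchanged. By (5), $\Phi$ does not increase.

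Initially $\Phi\le2p$, so $t\triangleq[y^{j*}]\le p$ at all times. To bound $\det S_j$, we may apply a Lorentz transformation and assume that $y^{j*}=te_0$. Both points $te_0\pm rS_j(0,e_i)$ lie in $\mathcal L$, so the last $l_j$ coordinates of $S_j(0,e_i)$ have norm at most $t/r$. The basis $(1,z_j^*),(0,e_1),\dots,(0,e_{l_j})$ has determinant one. Hadamard's inequality gives

$$|\det S_j|\le t\,(t/r)^{l_j}\le p^{l_j+1}r^{-l_j}.$$

The initial determinant is $R^{-l_j}$. Hence $\ln|\det S_j|$ rises by at most $2l_j\ln(pR/r)$ in total.

Finally, $\ln|\det S_j|$ never decreases, and a cut in Step 4 raises it by at least $1/(16l_j)$. In Step 3, we have $[a]^2/4=(1+y_0^j/[y^j])/2\ge1$. If $\|\bar y^j\|>\rho_jy_0^j$, this number exceeds $1+\rho_j^2/4$, and $\ln|\det S_j|$ rises by at least $l_j\rho_j^2/10=1/(160l_j^2)$. Every active iteration of $j$ after the first either produces such a rise or directly follows a cut. There are therefore at most $M_j$ active iterations, and Step 2 does not fail. ■

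The theorem already bounds the number of evaluations of each function separately.

**Corollary 2.1:** *Under Hypothesis 1.1, an $\varepsilon$-solution can be found with at most $Cl_j^4\Lambda^2$ evaluations of $g^j$, for every $j$, where $C$ is an absolute constant.*

**Proof:** Let $Z$ consist of the points $(A_j(x-x_0))_j$, $x\in X$, whose components lie in $\mathbb B_3$. For $t\in[0,1]$, let $K_j=\{z\in\mathbb B_4\mid g^j(A_jx_0+z)\le t+\varepsilon/2\}$. A test is one evaluation. By (3), Hypothesis 2.1 holds with $r=\varepsilon/(12\kappa)$ if $\hat\psi\le t$.

Within $1+\sum_jM_j$ iterations, the algorithm either fails, proving that $\hat\psi>t$, or finds all indices idle, giving an $x$ with $\psi(x)\le t+\varepsilon/2$. Bisection on $t$ completes the proof. ■

## 3. Construction of Lower Models

To save rounds, we will stop Algorithm 2.1 early and average its iterates. Each function is violated at few iterates, but these violations may be large. We limit their size by first building a lower model of each function.

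Let $d\ge2$. Let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients of norm at most $\Gamma$ on $\mathbb B_3$. For $\sigma>0$, define the closed convex set

$$\mathcal D(f,\sigma)\triangleq\{s\mid f(z)\ge\langle s,z\rangle-\sigma\ \text{ for all }z\in\mathbb B_3\}.$$

Let $\hat f\le f$ denote the maximum of the linearizations obtained by evaluating $f$. We call the procedure in the next lemma a *probe*. It produces an accuracy certificate in the spirit of Ref. 12.

**Lemma 3.1:** *Let $P\subset\mathbb B_\Gamma$ be compact and convex, and let $\omega$ be continuous and quasiconvex on $P$. With $O(\ln(2+\Gamma/\sigma))$ successive evaluations, one can ensure that, for every $s\in P\cap\mathcal D(f,\sigma)$, there is an $\hat s\in P\cap\mathcal D(\hat f,2\sigma)$ with $\omega(\hat s)\le\omega(s)$.*

**Proof:** Run the ellipsoid method from $\mathbb B_3$. If the center $c$ is outside $\mathbb B_3$, separate it from $\mathbb B_3$. Otherwise, obtain $f(c)$ and a subgradient $f'(c)$, and let $s_c$ minimize $\omega$ on

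$$\{s\in P\mid\langle s,c\rangle-\sigma\le f(c)\}\supset P\cap\mathcal D(f,\sigma).$$

If this set is empty, stop, since there is nothing to prove. The affine function

$$b_c(z)\triangleq f(c)+\langle f'(c),z-c\rangle-\langle s_c,z\rangle$$

is $2\Gamma$-Lipschitz and satisfies $b_c(c)\ge-\sigma$. Stop if it is constant, and otherwise keep the half-space $b_c(z)\le b_c(c)$.

Let $\theta=\min\{1,\sigma/(12\Gamma)\}$. If some $z\in\mathbb B_3$ had $b_c(z)<-2\sigma$ for all evaluated centers $c$, then no $b_c$ would be constant, and no point of $(1-\theta)z+\theta\mathbb B_3$ would be discarded. By Lemma 2.1, this is impossible after more than $16d^2\ln(1/\theta)$ steps.

Thus $\max_cb_c\ge-2\sigma$ on $\mathbb B_3$. By the minimax theorem, some convex combination $\sum_c\alpha_cb_c$ has the same property. Take $\hat s=\sum_c\alpha_cs_c$. ■

We will need the slopes in $\mathcal D(f,\sigma)$ only up to a scalar factor between $1/2$ and $2$. This removes one dimension before we apply Dudley's approximation argument (Ref. 13), and is the source of $d-2$ in (2).

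**Proposition 3.1:** *Let $B\subset\mathbb B_\Gamma$ be a closed ball of radius $\gamma>0$, and let $\eta\in(0,1]$. After $O(\eta^{-(d-2)/2}\ln(2/\eta))$ probes, which can run in parallel, the following holds. For every $s\in B\cap\mathcal D(f,\sigma)$, there are $\hat s\in\mathcal D(\hat f,2\sigma)$ and $\lambda\in[1/2,2]$ such that*

$$\|s-\lambda\hat s\|\le\eta\gamma. \tag{6}$$

**Proof:** Let $\rho_0=\eta\gamma/(2\sqrt d)$. The set $\{s\in B\mid\|s\|_\infty\le\rho_0\}$ has diameter at most $\eta\gamma$, and one probe with $\omega=0$ handles it. The rest of $B$ is covered by the convex cells

$$P=\{s\in B\mid\|s\|_\infty=\pm s_i\in[\rho,2\rho]\},\qquad\rho\in\{\rho_0,2\rho_0,4\rho_0,\dots\},$$

one for each coordinate, sign and $\rho$. Since $\|s\|_\infty$ varies by at most $2\gamma$ on $B$, only $O(\ln(2/\eta))$ cells are nonempty.

Fix such a cell. The map $\pi(s)\triangleq\rho s/\|s\|_\infty$ takes it into a hyperplane. It is linear-fractional on $P$, so it takes segments onto segments. Also, $\|\pi(s)-\pi(s')\|_\infty\le2\|s-s'\|_\infty\le4\gamma$.

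In this hyperplane, take a coordinate cube of side $10\gamma$ centered at a point of $\pi(P)$. Its relative boundary has dimension $d-2$ and is at distance at least $\gamma$ from $\pi(P)$. Divide this boundary into cubes of diameter at most $\gamma\sqrt\eta$, with $O(\eta^{-(d-2)/2})$ vertices $w_i$ in all. For each vertex, probe $P$ with the quasiconvex function $\omega(s)=\|\pi(s)-w_i\|$.

Let $s\in P\cap\mathcal D(f,\sigma)$, $y=\pi(s)$ and $Y=\pi(P\cap\mathcal D(\hat f,2\sigma))$. The set $Y$ is nonempty, compact and convex, and $\operatorname{dist}(w_i,Y)\le\|w_i-y\|$ for all $i$. Any boundary point $w$ is a convex combination $\sum_i\alpha_iw_i$ of the vertices of one small cube. Hence

$$\operatorname{dist}(w,Y)^2\le\sum_i\alpha_i\|w_i-y\|^2\le\|w-y\|^2+\eta\gamma^2. \tag{7}$$

Let $\pi(\hat s)$, with $\hat s\in P\cap\mathcal D(\hat f,2\sigma)$, be the point of $Y$ nearest to $y$, at distance $e$. If $e>0$, let $w$ be the point where the ray from $\pi(\hat s)$ through $y$ meets the boundary. Then $\operatorname{dist}(w,Y)=\|w-y\|+e$ and $\|w-y\|\ge\gamma$, so (7) gives $e\le\eta\gamma/2$. With $\lambda=\|s\|_\infty/\|\hat s\|_\infty$, we obtain $\|s-\lambda\hat s\|\le2e\le\eta\gamma$. ■

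## 4. Rate of Convergence of the Combined Algorithm

We may assume that $l_j=d\ge2$ for all $j$. To arrange this, append zero rows to $A_j$ and add $\frac l2\|\cdot\|^2$ in the new variables. For $\eta\in(0,1]$, let

$$W\triangleq1+\kappa\eta^2\ \text{ in Case S},\qquad W\triangleq1+\eta/\varepsilon\ \text{ in Case N}.$$

The algorithm maintains $x\in X$ and numbers $u$ and $\Delta$ such that

$$u-\Delta\le\hat\psi\le\psi(x)\le u\le1. \tag{8}$$

**Algorithm 4.1:**

*Data:* $\varepsilon$, $\eta$; $x=x_0$, $u=\Delta=1$.

*Step 1:* If $\Delta\le\varepsilon$, return $x$. Otherwise, define the convex functions

$$f_j(z)\triangleq g^j(A_jx+z)-u-\tfrac l2\|z\|^2.$$

*Step 2:* For all $j$ and all $\sigma\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $\sigma\le30\kappa$, apply Proposition 3.1 to $f_j$, in parallel, with $\Gamma=17\kappa$. In Case S, $B$ has center $\nabla f_j(0)$ and radius $\sqrt{2\kappa\sigma}$. In Case N, $B=\mathbb B_1$.

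*Step 3:* Define

$$Z\triangleq\big\{z=(A_j(x'-x))_j\ \big|\ x'\in X,\ \|z_j\|\le3,\ \hat f_j(z_j)+\tfrac l2\|z_j\|^2\le0\text{ for all }j\big\},$$

$$K_j\triangleq\{z\in\mathbb B_4\mid g^j(A_jx+z)\le u-\Delta/4\}.$$

Run Algorithm 2.1 with $R=4$ and $r=\Delta/(24\kappa)$ for $T_0=\lceil34MW\rceil$ iterations, where $M$ is the common value of the $M_j$.

*Step 4:* If it reports failure, replace $\Delta$ by $\Delta/2$. Otherwise, let $x_1,\dots,x_{T_0}\in X$ correspond to its iterates, and replace $(x,u,\Delta)$ by

$$\Big(x+\frac1{4T_0}\sum_k(x_k-x),\quad u-\frac\Delta{32},\quad\frac{31\Delta}{32}\Big).$$

Go to Step 1. ■

By (3), the subgradients of $f_j$ on $\mathbb B_3$ have norm at most $9\kappa$. The radius of $B$ is less than $8\kappa$, so the value of $\Gamma$ in Step 2 is valid.

**Lemma 4.1:** *Under Hypothesis 1.1, Algorithm 4.1 preserves (8).*

**Proof:** If $\hat\psi\le u-\Delta/2$, then (3) shows that $z^*=(A_j(\hat x-x))_j$ satisfies Hypothesis 2.1. Failure therefore implies $\hat\psi>u-\Delta/2$, which justifies halving $\Delta$.

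Suppose that there is no failure. Fix $j$, and write $f=f_j$ and $z_k=A_j(x_k-x)$. Let $\bar z$ be the average of the $z_k$, and let $y=\bar z/4$. Choose $s\in\partial f(y)$ and set $\tau=\langle s,y\rangle-f(y)$, so that

$$f(z)\ge\langle s,z\rangle-\tau\qquad\text{for all }z. \tag{9}$$

Since $-1\le f(0)\le0$ and $\|y\|\le3/4$, we have $0\le\tau\le15\kappa$. Let $\sigma$ be the least value in Step 2 with $\sigma\ge\tau$. Then $\sigma\le2\tau+\Delta$ and $s\in\mathcal D(f,\sigma)$.

Moreover, $s\in B$. This is immediate in Case N. In Case S, the standard inequality for convex functions with a $\kappa$-Lipschitz gradient gives

$$\|s-\nabla f(0)\|^2\le2\kappa\big(f(0)-f(y)+\langle s,y\rangle\big)\le2\kappa\tau.$$

Let $\hat s$ and $\lambda$ be as in (6), and define $q(z)\triangleq\langle s,z\rangle+\frac l8\|z\|^2$. By the definition of $Z$, we have $\langle\hat s,z_k\rangle\le2\sigma-\frac l2\|z_k\|^2$. Hence, for every $k$,

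$$q(z_k)\le4\sigma+\eta\gamma\|z_k\|-\tfrac l8\|z_k\|^2\le4W\sigma. \tag{10}$$

Indeed, in Case S the two terms after $4\sigma$ sum to at most $2\eta^2\gamma^2=4\kappa\eta^2\sigma$. In Case N they sum to at most $3\eta$, and $\sigma>\varepsilon$.

By Theorem 2.1, $z_k\in K_j$ for all but at most $M$ values of $k$. Whenever $z_k\in K_j$, (9) gives $q(z_k)\le\tau-\Delta/4$. By (10) and convexity,

$$q(\bar z)\le\tau-\frac\Delta4+\frac M{T_0}\Big(4W(2\tau+\Delta)+\frac\Delta4\Big)\le2\tau-\frac\Delta8.$$

Consequently, $g^j(A_jx+y)-u=\frac14q(\bar z)-\tau\le-\Delta/32$. The new point lies in $X$, and $u-\Delta$ is unchanged, so (8) is preserved. ■

**Theorem 4.1:** *Suppose that Hypothesis 1.1 holds, $d\ge3$ and $E\ge1$. With $\eta=\max\{E^{-2/(d-2)},\varepsilon/\kappa\}$, Algorithm 4.1 finds an $\varepsilon$-solution using*

$$O(\Lambda^4E)\ \text{ evaluations of each function},\qquad O\big(\Lambda^2(1+V(E))\big)\ \text{ rounds}.$$

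*It can also be executed in $O(\Lambda^4(E+V(E)))$ sweeps. For $d\le2$ and $\eta=\varepsilon/\kappa$, these bounds hold with $E$ and $V(E)$ replaced by $1$.*

**Proof:** Correctness follows from (8). Each pass multiplies $\Delta$ by at most $31/32$, so there are $O(\Lambda)$ passes.

In one pass, Step 2 uses $O(\Lambda)$ values of $\sigma$, $O(E\Lambda)$ probes per function for each value, and $O(\Lambda)$ evaluations per probe. It takes $O(\Lambda)$ rounds, or $O(E\Lambda^3)$ sweeps.

Since $M=O(\Lambda)$, Step 3 evaluates each function $O(\Lambda)$ times. It takes $O(\Lambda W)$ rounds, each of which splits into at most $2d$ sweeps. Finally, $W\le2+V(E)$ for $d\ge3$, and $W\le2$ for $d\le2$. ■

## 5. Matching Lower Bounds

In this section, an evaluation may return derivatives of all orders. Let $(\Xi,\nu)\triangleq(\kappa,2)$ in Case S and $(\Xi,\nu)\triangleq(1/(2\varepsilon),1)$ in Case N.

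**Theorem 5.1:** *Let $d\ge3$. There are constants $c,C>0$ for which the following holds whenever $\Xi\ge C$, $E\ge1$ and $T$ is a positive integer. In Case S, assume that $\varepsilon\le\kappa^{-C}$.*

*(a) If $T\le cV(E)/\ln^5\Xi$, there is a random problem satisfying Hypothesis 1.1 on which every randomized algorithm with at most $T$ rounds and $pE$ evaluations in total finds an $\varepsilon$-solution with probability less than $1/2$. Only the $g^j$ are random. They are infinitely differentiable, $p\le\Xi^C$, and $X$ is a polytope.*

*(b) In Case S, fix $\alpha>0$ and allow $C$ to depend on $\alpha$. If $T\le\kappa^{-\alpha}V(E)$, the same conclusion holds with $X=\mathbb R^n$ and $n\le\kappa^C$, for algorithms which evaluate each function at most $E$ times.*

The proof hides a path through a layered graph, as in pointer chasing (Ref. 14). Each edge is encoded as a long word, whose letters are stored in different functions. An evaluation reveals one letter, and many letters are needed to learn anything about an edge. Any approximate solution must nevertheless send most of a unit flow along the path.

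We begin with the encoding. It iterates Massey's secret sharing scheme (Ref. 15), and uses the local codeword variables of linear programming decoding (Ref. 16).

**Lemma 5.1:** *Let $q$ be a sufficiently large integer, let $b,h\ge1$ be integers, and set $k=bq^h$ and $\beta=10^{-h}/b$. There is a randomized encoding of strings $\lambda\in\{0,1\}^b$ as words $w\in\{0,1\}^k$, and a homogeneous linear system in nonnegative variables $y_\lambda$, $m_{u,c}$ $(u\in\underline k,\ c\in\{0,1\})$ and $O(k2^q)$ others, with the following properties.*

*(i) The joint law of any set of fewer than $\beta k$ letters does not depend on $\lambda$.*

*(ii) If $w$ encodes $\lambda$, there is a solution in which $y$ is the indicator of $\lambda$ and $m_{u,\cdot}$ is the indicator of $w_u$.*

*(iii) Every solution satisfies $m_{u,0}+m_{u,1}=\sum_\lambda y_\lambda$ and, whenever $w$ encodes $\lambda$,*

$$\sum_um_{u,1-w_u}\ge\beta k\sum_{\lambda'\ne\lambda}y_{\lambda'}. \tag{11}$$

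**Proof:** There is a binary linear code $\mathcal C$, with coordinates $0,\dots,q$, whose distance and dual distance both exceed $q/10+1$. To see this, take a random subspace of dimension $\lfloor(q+1)/2\rfloor$. A given nonzero word lies in it or its dual with probability at most $2^{1-q/2}$, and for large $q$ at most $2^{0.48q}$ words have weight at most $q/10+1$. By the dual distance property, any set of at most $q/10+1$ coordinates of a uniform codeword is uniformly distributed.

Place the bits of $\lambda$ at the roots of $b$ complete $q$-ary trees of depth $h$. Each internal node independently chooses a uniform codeword whose coordinate $0$ equals its own bit, and passes the other coordinates to its children. The leaves form $w$. Note that $\beta k=(q/10)^h$.

We prove (i) for each tree by induction on $h$, the case $h=0$ being trivial. Fewer than $q/10$ children of the root have $(q/10)^{h-1}$ or more of the chosen leaves below them. Their bits are jointly uniform, whatever the bit at the root. Given the bits of all children, the subtrees are independent. By induction, the law of the chosen leaves in each remaining subtree does not depend on its bit.

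For the linear system, give each node $v$ masses $m_{v,0}$ and $m_{v,1}$. At the $i$-th root, $m_{v,c}$ is the sum of the $y_\lambda$ over strings with $i$-th bit $c$. An internal node $v$, with children $v_1,\dots,v_q$, has variables $x_{v,\omega}$ for $\omega\in\mathcal C$, and we require

$$m_{v,c}=\sum_{\omega_0=c}x_{v,\omega},\qquad m_{v_i,c}=\sum_{\omega_i=c}x_{v,\omega}.$$

The indicators of an actual run of the encoding give (ii), and total mass is conserved. Fix such a run. A codeword whose coordinate $0$ is wrong at $v$ differs from the chosen codeword in at least $q/10$ other coordinates. Thus the masses on wrong bits at the children sum to at least $q/10$ times the mass on the wrong bit at $v$. Iterating and summing over the roots gives (11). ■

Next we store $N$ bits in one function of $d$ variables. By sphere packing, there are unit vectors $n_1,\dots,n_N\in\mathbb R^{d-1}$ with $\|n_a-n_{a'}\|^2\ge8\eta$ for $a\ne a'$, where

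$$\eta\triangleq c_0N^{-2/(d-2)}$$

and $c_0\in(0,1/2]$ depends only on $d$. Let $\mathcal L\subset\mathbb R^d$ be the cone of Section 2, and set

$$v_a\triangleq(1,n_a),\qquad\ell_a(z)\triangleq\langle n_a,\bar z\rangle-(1-\eta)z_0,\qquad\xi\triangleq1/\Xi,\qquad\delta\triangleq1/(\eta^\nu\Xi).$$

Each $\ell_a$ is $2$-Lipschitz. For $a\ne a'$, we have $\|n_a+n_{a'}\|\le2(1-\eta)$, and hence

$$\ell_a+\ell_{a'}\le0\ \text{ on }\mathcal L,\qquad\ell_a(v_a)=\eta,\qquad-2\le\ell_a(v_{a'})\le0. \tag{12}$$

For $J\subset\underline N$, let $D_J$ be the distance function to $\mathcal L_J\triangleq\{z\in\mathcal L\mid\ell_a(z)\le\xi\text{ for all }a\in J\}$. Let $\varphi$ be an even $C^\infty$ probability density supported in $\mathbb B_{\xi/8}$. Define

$$g_J\triangleq D_J*\varphi\ \text{ in Case N},\qquad g_J(z)\triangleq\tfrac{\kappa-1}2(D_J^2*\varphi)(z)+\tfrac12\|z\|^2-z_0\ \text{ in Case S}.$$

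Both functions are $C^\infty$ and convex. The first is $1$-Lipschitz, and the Hessian of the second lies between $I$ and $\kappa I$.

**Lemma 5.2:** *(i) For each $z$ there is an index $a$, independent of $J$, such that $g_J$ near $z$ depends only on whether $a\in J$.*

*(ii) $g_J(0)\le\xi$, and $g_J(v_a)\le\xi$ for $a\notin J$.*

*(iii) If $a\in J$, $z=\sum_{a'}m_{a'}v_{a'}$ with all $m_{a'}\ge0$, and $m'=\sum_{a'\ne a}m_{a'}$, then $g_J(z)\le4\xi$ implies*

$$m_a\le5m'/\eta+26\delta. \tag{13}$$

**Proof:** (i) The projections onto $\mathcal L$ of the points of $z+\mathbb B_{\xi/4}$ are within $\xi/2$ of one another. By (12), at most one functional $\ell_a$ exceeds $\xi$ on these projections. If none does, choose $a$ arbitrarily.

Consider a point of this ball. If its projection onto $\mathcal L$ lies in $\mathcal L_{J\cap\{a\}}$, then it lies in $\mathcal L_J$. Otherwise, its projection onto $\mathcal L_{J\cap\{a\}}$ satisfies $\ell_a=\xi$, and lies in $\mathcal L_J$ by (12). Thus $D_J=D_{J\cap\{a\}}$ on the ball, which proves (i).

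(ii) These points lie in $\mathcal L_J$, and $\frac12\|z\|^2-z_0$ vanishes at them. The convolution term is at most $\xi/8$ in Case N and $\kappa\xi^2/128$ in Case S.

(iii) By (12), $D_J(z)\ge(\eta m_a-2m'-\xi)/2$. By Jensen's inequality, convolution with $\varphi$ does not decrease a convex function. In Case N, this gives $m_a\le2m'/\eta+9\delta$. In Case S, we use $z_0=m_a+m'$ and

$$\frac{\kappa-1}2D_J^2\ge\frac\kappa4D_J^2\ge\frac4\eta D_J-16\delta$$

to obtain $g_J(z)\ge m_a-5m'/\eta-18\delta$. Since $\xi\le\delta$, (13) follows. ■

We now assemble the problem. Choose $q$ and $h$ with $\Xi\le q^h\le\Xi^2$. Let $b=\lceil(2d+3)\log_2\Xi\rceil$, and let $k$ and $\beta$ be as in Lemma 5.1. Let $N$ be the least power of two with $N\ge64E/\beta$, and let $H=2T$. We assume that

$$T\le\beta\eta^\nu\Xi/200. \tag{14}$$

Since $2\nu/(d-2)\le4$, (14) follows from $T\le c_1\beta^5V(E)$, for some $c_1>0$ depending only on $d$. It implies $\eta\ge1/\Xi$, and so $N\le\Xi^d$. For large $\Xi$, therefore, $Q\triangleq2^b/N$ is an integer with $Q\ge Nk$.

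A *line* is a map $\lambda(u)=au+s$ from $\underline k$ to $\mathbb Z_Q$, with slope $a=a(\lambda)\in\underline N$ and $s\in\mathbb Z_Q$. We identify the $2^b$ lines with $b$-bit strings. Exactly one line of each slope passes through a given point $(u,r)$. Since $Q\ge Nk$, distinct lines agree at no more than one $u$, so they form a design in the sense of Ref. 17.

Fix a line $\lambda_0$. The polytope $X$ has nonnegative flow variables satisfying

$$y_{0,\lambda}=\mathbf 1_{\lambda=\lambda_0},\qquad\sum_{\lambda'}y_{i,\lambda,\lambda'}=y_{i,\lambda},\qquad\sum_\lambda y_{i,\lambda,\lambda'}=y_{i+1,\lambda'}\qquad(0\le i<H).$$

To each pair $(i,\lambda)$ with $i<H$, attach a copy of the system of Lemma 5.1, with inputs $(y_{i,\lambda,\lambda'})_{\lambda'}$ and outputs $m_{i,\lambda,u,c}$.

Choose independent uniform permutations $\pi_0,\dots,\pi_{H-1}$ of the lines, and set $\lambda_{i+1}=\pi_i(\lambda_i)$. Given the permutations, independently encode each $\pi_i(\lambda)$ as a word $w^{i,\lambda}$. There are $p=2HkQ\le\Xi^{O(1)}$ functions, indexed by $j=(i,u,r,c)$ with $0\le i<H$, $u\in\underline k$, $r\in\mathbb Z_Q$ and $c\in\{0,1\}$. They are defined by

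$$A_jx\triangleq\sum_{\lambda:\,\lambda(u)=r}m_{i,\lambda,u,c}\,v_{a(\lambda)},\qquad g^j\triangleq g_{J_j},\qquad J_j\triangleq\{a(\lambda)\mid\lambda(u)=r,\ w_u^{i,\lambda}\ne c\}. \tag{15}$$

**Lemma 5.3:** *We have $\hat\psi\le\xi$. If $x\in X$ and $\psi(x)\le4\xi$, then $y_{H,\lambda_H}>1/2$.*

**Proof:** Let $x^*$ send the entire flow along $\lambda_0,\dots,\lambda_H$, with the actual encodings. Each $A_jx^*$ is either $0$ or a vector $v_a$ with $a\notin J_j$. Hence $\psi(x^*)\le\xi$.

Now let $\psi(x)\le4\xi$. Fix $i$, and write $w=w^{i,\lambda_i}$. For each $u$, apply (13) to $j=(i,u,\lambda_i(u),1-w_u)$ and $a=a(\lambda_i)$. Every other line meets $\lambda_i$ at most once, so the masses $m'$ sum over $u$ to at most $1$. Averaging over $u$ and using (11) and $k\ge\Xi$ gives

$$\beta\sum_{\lambda'\ne\lambda_{i+1}}y_{i,\lambda_i,\lambda'}\le\frac5{\eta k}+26\delta\le31\delta.$$

By (14), the total flow leaving the path is at most $62T\delta/\beta<1/2$. ■

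**Lemma 5.4:** *An algorithm with at most $T$ rounds and $pE$ evaluations finds an $x\in X$ with $\psi(x)\le4\xi$ with probability less than $1/2$.*

**Proof:** By conditioning on its random choices, we may assume that the algorithm is deterministic. By Lemma 5.2(i), each evaluation can be replaced by a request for one letter of one word.

We give the algorithm extra information after each round. First, we *open* every pair $(i,\lambda)$ of whose word at least $\beta k$ letters have been requested. Then, in each layer $i$ with at least half its pairs open, we open all the pairs. Opening $(i,\lambda)$ discloses $\pi_i(\lambda)$. The total number of pairs opened is at most

$$2pE/(\beta k)=4HQE/\beta\le H2^b/16. \tag{16}$$

Given the permutations, the likelihood of the observed letters is a product over pairs. By Lemma 5.1(i), the factor for an unopened pair does not depend on its value $\pi_i(\lambda)$. Hence, conditional on the history after any round, the permutations are independent and uniform subject to the disclosed values.

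Let $F$ be the least $i<H$ for which $(i,\lambda_i)$ is unopened, and let $F=H$ if there is none. The history determines $F$. If $F<H$, then fewer than half the pairs in layer $F$ are open, so $\lambda_{F+1}$ is uniform on more than $2^{b-1}$ lines. Applying independent permutations cannot increase the largest point probability. Thus

$$\Pr(\lambda_i=\lambda\mid\text{history})\le2^{1-b}\qquad\text{for all }i>F\text{ and all }\lambda. \tag{17}$$

Call layer $i$ *early* if $(i,\lambda_i)$ is opened in a round which begins with $F<i$. The pairs opened in a round are determined by the preceding history. By (16) and (17), the expected number of early layers is at most $H/8$.

Each round opens at most one pair of the path whose layer is not early. To finish with $F=H$ therefore requires at least $H-T=H/2$ early layers, which has probability at most $1/4$. If $F<H$ at the end, then Lemma 5.3 and (17) bound the conditional probability of success by $2^{1-b}<1/4$. ■

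**Proof of Theorem 5.1:** (a) Take $h=1$ and $q=\lceil\Xi\rceil$. Then $\beta=1/(10b)$, and (14) holds if $c$ is small. By Lemmas 5.3 and 5.4, a $\xi$-solution is found with probability less than $1/2$.

It remains to normalize. Each $A_jX$ lies in the convex hull of $0$ and the $v_a$, which has diameter at most $2$ and lies in $\mathbb B_{\sqrt2}$. In Case N, replace $g^j(z)$ by $g^j(2z)/2$ and $A_j$ by $A_j/2$. The accuracy becomes $\xi/2=\varepsilon$. In Case S, we have $g^j\ge-1/2$, and $\psi\le2\kappa$ on $X$. Replace $g^j$ by $(g^j+1/2)/(3\kappa)$. The accuracy becomes $1/(3\kappa^2)$. In both cases, Hypothesis 1.1 holds with any $x_0\in X$.

(b) Fix a sufficiently large $q$ with $q^{\alpha/4}\ge10^5$, and let $h=\lceil\log_q\kappa\rceil$. For large $\kappa$, we have $10^{5h}\le\kappa^{\alpha/2}$, so $c_1\beta^5\ge\kappa^{-\alpha}$ and (14) holds. The number of variables is now polynomial in $\kappa$.

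Delete the variables attached to $(0,\lambda)$ for $\lambda\ne\lambda_0$, since they vanish on $X$. Let $x^\circ\in X$ be the expectation of $x^*$. Along the hidden path, the successor lines and codewords are uniformly distributed. Hence every coordinate of $x^\circ$ is at least $\vartheta\triangleq2^{-2b-q-1}$.

Let $G=2\kappa/\vartheta$. Keep the equations defining $X$, but drop the inequalities. For each coordinate $t$ of $x$, add the known function $Gt(t-1)$ to the maximum. It has second derivative $1$ in the variable $z=\sqrt{2G}\,t$. These functions vanish at $x^*$, so the optimal value is still at most $\xi$.

A $\xi$-solution $x$ of the new problem has $\psi(x)\le2\xi$, and all its coordinates are at least $-2\xi/G$. With $\theta=\xi/\kappa$, the point $x'=(1-\theta)x+\theta x^\circ$ therefore lies in $X$, and $\psi(x')\le2\xi+2\kappa\theta=4\xi$. Computing $x'$ requires no evaluations, so Lemma 5.4 applies.

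Finally, parametrize the solution set of the equations by $\mathbb R^n$, with $x^\circ$ as origin, and absorb the translations into the functions. Add $G/4$ to all functions and divide by $G$. Then Hypothesis 1.1 holds with $x_0=0$, and the accuracy $\xi/G$ is inverse polynomial in $\kappa$. ■

Balancing the two counts gives the result for methods which evaluate each function once per iteration.

**Corollary 5.1:** *Let $d\ge3$. Under Hypothesis 1.1, an $\varepsilon$-solution can be found in $O(\Lambda^4\kappa^{(d-2)/(d+2)})$ sweeps in Case S, and in $O(\Lambda^4\varepsilon^{-(d-2)/d})$ sweeps in Case N. Neither exponent can be lowered, even for randomized algorithms and with any fixed power of $\Lambda$.*

**Proof:** For the upper bounds, choose $E$ in Theorem 4.1 so that $E=V(E)$. For the lower bounds, take $E=T$ in Theorem 5.1(a), with $\varepsilon=\kappa^{-C}$ in Case S. On these problems, $\Lambda=O(\ln\Xi)$. ■

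**Example 5.1:** For functions of three variables, as in the first test problem of Ref. 1, the optimal exponent of $\kappa$ is $1/5$. For functions of a complex $2\times2$ matrix, as in the second, $d=8$ and the exponent is $3/5$. The familiar accelerated exponent $1/2$ can be attained uniformly in the matrices, up to powers of $\Lambda$, if and only if $d\le6$. ■

## 6. Conclusion

We have determined, up to logarithmic factors and for each fixed $d\ge3$, the worst-case trade-off between rounds and evaluations in problem (1). The conditioning of the matrices can be removed entirely from these counts. The conditioning of the functions cannot, but multiplying the number of evaluations per function by $E$ divides its cost in rounds by $E^{4/(d-2)}$.

These are results on information, and we report no numerical experiments. The algorithm solves auxiliary convex programs exactly, and it evaluates the $g^j$ at points which need not come from a common design. The powers of $\Lambda$ have not been optimized. The lower bounds let $p$ grow polynomially with $\kappa$ or $1/\varepsilon$, and do not determine the complexity for a fixed small $p$.

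## 7. References

1. POLAK, E. and WIEST, E. J., *A Variable Metric Technique for the Solution of Affinely Parametrized Nondifferentiable Optimal Design Problems*, University of California, Berkeley, Memorandum No. UCB/ERL M88/42, 1988, revised 1989.
2. HAN, S. P., *Variable Metric Methods for Minimizing a Class of Nondifferentiable Functions*, Mathematical Programming, Vol. 20, pp. 1-13, 1981.
3. DOIKOV, N. and NESTEROV, YU., *Optimization Methods for Fully Composite Problems*, arXiv:2103.12632, 2021.
4. NESTEROV, YU., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
5. DONG, S., JIANG, H., LEE, Y. T., PADMANABHAN, S. and YE, G., *Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity*, arXiv:2208.03811, 2022.
6. NEMIROVSKI, A., *On Parallel Complexity of Nonsmooth Convex Optimization*, Journal of Complexity, Vol. 10, pp. 451-463, 1994.
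7. DIAKONIKOLAS, J. and GUZMÁN, C., *Lower Bounds for Parallel and Randomized Convex Optimization*, arXiv:1811.01903, 2018.
8. BUBECK, S., JIANG, Q., LEE, Y. T., LI, Y. and SIDFORD, A., *Complexity of Highly Parallel Non-Smooth Convex Optimization*, arXiv:1906.10655, 2019.
9. CARMON, Y., JAMBULAPATI, A., JIN, Y. and SIDFORD, A., *Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss*, arXiv:2105.01778, 2021.
10. GRIEWANK, A. and TOINT, PH. L., *Partitioned Variable Metric Updates for Large Structured Optimization Problems*, Numerische Mathematik, Vol. 39, pp. 119-137, 1982.
11. GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
12. NEMIROVSKI, A., ONN, S. and ROTHBLUM, U. G., *Accuracy Certificates for Computational Problems with Convex Structure*, Mathematics of Operations Research, Vol. 35, pp. 52-78, 2010.
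13. DUDLEY, R. M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, Vol. 10, pp. 227-236, 1974.
14. NISAN, N. and WIGDERSON, A., *Rounds in Communication Complexity Revisited*, SIAM Journal on Computing, Vol. 22, pp. 211-219, 1993.
15. MASSEY, J. L., *Minimal Codewords and Secret Sharing*, Proceedings of the 6th Joint Swedish-Russian International Workshop on Information Theory, pp. 276-279, 1993.
16. FELDMAN, J., WAINWRIGHT, M. J. and KARGER, D. R., *Using Linear Programming to Decode Binary Linear Codes*, IEEE Transactions on Information Theory, Vol. 51, pp. 954-972, 2005.
17. NISAN, N. and WIGDERSON, A., *Hardness vs Randomness*, Journal of Computer and System Sciences, Vol. 49, pp. 149-167, 1994.
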